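\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]

\title{When Joint CDFs for the N-Dimensional Order Statistic Can Be Computed in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint CDFs of uniform order statistics are used to merge ranked lists, and Thiagarajan (arXiv:2006.10124) claims that they can be evaluated in $O(n)$ time. This claim cannot be proved at full strength, because it is false. The proposed recursion fails at $n=3$, and we show that every exact algorithm built from arithmetic operations and comparisons needs $\Omega(n\log n)$ steps. We give a short proof of a corrected statement: if the $n$ arguments take $d$ distinct values, then $O(d^2n)$ steps suffice. This restores linear runtime in the intended application whenever the number of merged lists is fixed. For unrestricted arguments we give an $O((n\log n)^{3/2})$ algorithm.
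\end{abstract}

\section{Introduction}

When several rankings of the same elements come from unrelated scoring procedures, one way to merge them is to assign each element a joint CDF value of uniform order statistics. Thiagarajan \cite{thiagarajan} proposed a version of this scheme in which the dimension $n$ grows with the number of elements, so that the cost of each evaluation matters. The main result of that paper is a recursion said to compute any such value in $O(n)$ time.

Our aim was to simplify the proof of this result, but the result is incorrect (Theorem \ref{thm:false}), and no other exact arithmetic algorithm achieves the claimed runtime (Theorem \ref{thm:lower}). We therefore prove two weaker statements. The first keeps the linear runtime and restricts the input, in a way that covers the merging of any fixed number of lists (Theorem \ref{thm:linear}). Its proof consists of one differentiation and Euler's identity for homogeneous polynomials. The second allows every input and is still subquadratic (Theorem \ref{thm:general}). We use no result of \cite{thiagarajan}.

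\section{Definition}

For a list $R=[r_1,\dots,r_n]$ with $0\le r_1\le\dots\le r_n\le 1$, let
\begin{equation}\label{eq:def}
V(R)=\int_0^{r_1}\int_{s_1}^{r_2}\cdots\int_{s_{n-1}}^{r_n} ds_n\cdots ds_1,\qquad V([\,])=1 .
\end{equation}
This is the volume of
\[
P(R)=\{s : 0\le s_1\le\dots\le s_n,\ s_i\le r_i \text{ for all } i\},
\]
which is the polytope of Pitman and Stanley \cite{pitman} in partial-sum coordinates. The joint CDF of the order statistics of $n$ independent $U(0,1)$ variables is $n!\,V(R)$. In particular, $V([1,\dots,1])=1/n!$.

The integral \eqref{eq:def} is a homogeneous polynomial of degree $n$, and we use this polynomial to define $V$ on all complex lists. With $r_0=0$, we write
\begin{equation}\label{eq:W}
W_{i,j}=V([r_{i+1}-r_i,\dots,r_j-r_i]),\qquad V_j=W_{0,j}\qquad(0\le i\le j\le n).
\end{equation}
Thus $W_{i,i}=1$ and $V_n=V(R)$. Translating the variables of integration gives
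\begin{equation}\label{eq:shift}
W_{i,j}=\int_{r_i}^{r_{i+1}}\int_{s_{i+1}}^{r_{i+2}}\cdots\int_{s_{j-1}}^{r_j}ds_j\cdots ds_{i+1}.
\end{equation}
Integrating from the inside out shows that, for $i\ge1$, the leading term of $W_{i,j}$ as a polynomial in $r_i$ is $(-r_i)^{j-i}/(j-i)!$.

Throughout, an algorithm receives $R$, may use real constants, and pays one step for each exact addition, subtraction, multiplication, division or comparison. For each $n$ it can be unrolled into a finite tree that branches at the comparisons. This is the accounting under which the recursion of \cite{thiagarajan} takes $O(n)$ time.

\section{Previous Usage}\label{sec:usage}

Stuart et al.\ \cite{stuart} and Aerts et al.\ \cite{aerts} take $R$ to be the sorted normalized ranks of an element, with one entry per list. In \cite{thiagarajan}, the input is $m$ rankings of $N=n+1$ elements. An element $e$ is assigned the list $R_e=[r_1,\dots,r_n]$, where $r_i$ is the fraction of rankings that place $e$ in the last $i$ positions. Every entry of $R_e$ lies in $\{0,1/m,\dots,1\}$, so $R_e$ has \textbf{at most $m+1$ distinct values}, however large $n$ is. This is the property that will give us linear runtime.

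Our results concern the computation of $V(R_e)$, and do not support the further assertion in \cite{thiagarajan} that it is a p-value. If no ranking places $e$ last, then $r_1=0$ and $V(R_e)=0$. For independent uniformly random rankings this has probability $(1-1/N)^m>0$, whereas a valid p-value vanishes with probability zero under the null hypothesis.

\section{Previous Methods of Computation}

Several $O(n^2)$ methods are known, including Bolshev's recursion (see \cite{schroeder}), the recursion of \cite{aerts}, and the algorithm of Moscovich \cite{moscovich}. Dynamic programs for the joint CDF of a few selected order statistics, a problem that corresponds to lists with few distinct values, are given and reviewed by Galgana, Greenwald and Oyakawa \cite{galgana}.

We will need the classical recursion
\begin{equation}\label{eq:classical}
V_j=-\sum_{k=0}^{j-1}V_k\,\frac{(-r_{k+1})^{j-k}}{(j-k)!}\qquad(j\ge1),
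\end{equation}
which is an expansion of Steck's determinant \cite[Eq.~(5)]{pitman}. To verify it, let $I_k(p)$ be the integral of $s_k^p/p!$ over $P([r_1,\dots,r_k])$, and put $I_0(p)=0$ for $p\ge1$. Integrating out $s_k$ gives
\[
I_k(p)=\frac{r_k^{p+1}}{(p+1)!}V_{k-1}-I_{k-1}(p+1).
\]
Applying this repeatedly to $V_j=I_j(0)$ gives \eqref{eq:classical}.

The linear-time method of \cite[Eq.~(18)]{thiagarajan} starts from $V_0=1$ and $V_1=r_1$, and asserts that
\begin{equation}\label{eq:wrong}
V_j=r_jV_{j-1}-\frac{r_{j-1}^2}{2}V_{j-2}.
\end{equation}

\begin{theorem}\label{thm:false}
Equation \eqref{eq:wrong} is false at $j=3$ for every list with $r_1>0$.
\end{theorem}
\begin{proof}
By \eqref{eq:classical}, $V_3=r_3V_2-\frac12r_2^2V_1+\frac16r_1^3$, and \eqref{eq:wrong} omits the last term.
\end{proof}

For example, on lists of ones \eqref{eq:wrong} returns $V_3=0$ and $V_4=-1/4$, while the volumes are $1/6$ and $1/24$. The error occurs between Equations (15) and (16) of \cite{thiagarajan}. The volume of $P([r_1,\dots,r_{k-1},x])$ is affine in $x$ for $x\ge r_{k-1}$, but the affine formula is then integrated over all of $[0,r_k]$.

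\section{Improved Methods of Computation}

\subsection{Lists with Few Distinct Values}

We begin by differentiating $V$. Suppose that $0<r_1<\dots<r_n$, and slice $P(R)$ at $s_k=t$, where $r_{k-1}<t\le r_k$. The constraint $s_{k-1}\le t$ holds automatically, so the slice is a product of a region in the earlier coordinates and a region in the later ones. The part of $P(R)$ with $s_k>r_{k-1}$ therefore has volume
\[
W_{0,k-1}\int_{r_{k-1}}^{r_k}V([r_{k+1}-t,\dots,r_n-t])\,dt .
\]
The remaining part does not depend on $r_k$. Hence
\begin{equation}\label{eq:derivative}
\frac{\partial V}{\partial r_k}=W_{0,k-1}\,W_{k,n}.
\end{equation}
Both sides are polynomials, so \eqref{eq:derivative} holds for all complex lists, including those with ties.

Formula \eqref{eq:derivative} is not new: it is the infinitesimal form of the perturbation formula for Gon\v{c}arov polynomials (see \cite{kung}). The use of Euler's identity to recover a volume from its facets is also known, and underlies Lasserre's algorithm \cite{lasserre}. Our observation is that ties remove almost all terms of the resulting recursion.

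\begin{theorem}\label{thm:linear}
If $R$ has $d$ distinct values, then $V(R)$ can be computed in $O(d^2n)$ steps.
\end{theorem}
\begin{proof}
Apply Euler's identity $nV=\sum_k r_k\,\partial V/\partial r_k$ and \eqref{eq:derivative} to the list in \eqref{eq:W}. For $i<j$ this gives
\[
(j-i)\,W_{i,j}=\sum_{k=i+1}^{j}(r_k-r_i)\,W_{i,k-1}\,W_{k,j}.
\]
If $k<j$ and $r_k=r_{k+1}$, then $W_{k,j}=0$ by \eqref{eq:shift}. Writing $K=\{k:1\le k<n,\ r_k<r_{k+1}\}$, which has $d-1$ elements, we are left with
\begin{equation}\label{eq:main}
W_{i,j}=\frac1{j-i}\Bigl((r_j-r_i)\,W_{i,j-1}+\sum_{k\in K,\ i<k<j}(r_k-r_i)\,W_{i,k-1}\,W_{k,j}\Bigr).
\end{equation}
Starting from $W_{i,i}=1$, evaluate \eqref{eq:main} for $j=1,\dots,n$, and within each $j$ for the indices $i\in K\cup\{0\}$ below $j$ in decreasing order. Every quantity on the right is known when it is needed. There are at most $dn$ evaluations with at most $d$ terms each, and the last one gives $W_{0,n}=V(R)$.
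\end{proof}

In the setting of Section \ref{sec:usage}, each $V(R_e)$ can therefore be computed in $O(m^2N)$ steps. For a fixed number of rankings, this is linear in the length of the merged ranking.

\subsection{Arbitrary Lists}

When $d$ is large, we instead evaluate \eqref{eq:classical} in blocks. Moscovich \cite{moscovich} also combines blocks with the FFT, obtaining $O(n^2)$ steps. The further saving here comes from encoding each block as one rational function. We use two standard facts \cite[Chapters 8 and 9]{gathen}: with the FFT, $O(D\log D)$ steps suffice to multiply polynomials of degree at most $D$, and also to invert a power series with constant term $1$ modulo $z^D$.

\begin{theorem}\label{thm:general}
For every $R$ of length $n\ge2$, $V(R)$ can be computed in $O((n\log n)^{3/2})$ steps.
\end{theorem}
\begin{proof}
Split $0,\dots,n$ into consecutive blocks of length $b=\lceil\sqrt{n/\log n}\,\rceil$, the last possibly shorter. We process the blocks in order. For every unprocessed $j$, we store the part of the sum in \eqref{eq:classical} contributed by indices $k$ in completed blocks.

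Consider the block starting at $l$. From the stored sums and $V_0=1$, recursion \eqref{eq:classical} gives all its values $V_j$ in $O(b^2)$ steps. Unless it is the last block, we must then add its contribution to the stored sum for each $j=l+t$ with $b\le t\le n-l$. The coefficient of $z^t$ in $z^p/(1+rz)^{p+1}$ is $\binom tp(-r)^{t-p}$, so this contribution is
\begin{equation}\label{eq:block}
\sum_{p=0}^{b-1}V_{l+p}\frac{(-r_{l+p+1})^{t-p}}{(t-p)!}
=\frac1{t!}\,[z^t]\sum_{p=0}^{b-1}\frac{p!\,V_{l+p}\,z^p}{(1+r_{l+p+1}z)^{p+1}},
\end{equation}
where $[z^t]$ extracts the coefficient of $z^t$.

Write out the $b$ fractions in $O(b^2)$ steps and add them in a balanced binary tree, without cancelling common factors. At each level the denominators have total degree at most $b^2$, and each numerator has degree at most that allotted to its denominator. The additions therefore cost $O(b^2\log^2n)=O(n\log n)$. The final denominator has constant term $1$, so one series inversion and one multiplication give all the required coefficients in $O(n\log n)$ further steps. There are $O(\sqrt{n\log n})$ blocks, and the bound follows.
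\end{proof}

\section{Limits of Computation}

We now show that the restriction on the input in Theorem \ref{thm:linear} cannot be dropped while keeping linear runtime. We follow the method of Baur and Strassen \cite{baur}, which applies Strassen's degree bound \cite{strassen} to a gradient. The part specific to $V$ is a count of solutions, which we obtain from \eqref{eq:derivative}.

For rational functions over $\mathbb C$, let $L(f_1,\dots,f_q)$ be the least number of multiplications and divisions in a program without branches that computes them all, when constants and linear combinations are free. We use two published results.
\begin{itemize}
\item \textbf{The derivative inequality} \cite{baur}. Every $f\in\mathbb C(r_1,\dots,r_n)$ satisfies $L(f,\partial f/\partial r_1,\dots,\partial f/\partial r_n)\le3L(f)$.
\item \textbf{B\'ezout's inequality} \cite[Section 12.3]{fulton}. A system of $q$ polynomial equations in $q$ complex unknowns, of degrees at most $D_1,\dots,D_q\ge1$, has at most $D_1\cdots D_q$ isolated solutions.
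\end{itemize}

\begin{theorem}\label{thm:lower}
Let $n\ge2$. If an algorithm computes $V(R)$ in at most $T$ steps for every sorted list of $n$ rational numbers in $[0,1]$, then
\[
T\ge\tfrac13\log_2\bigl((n-1)!\bigr)=\tfrac13n\log_2n-O(n).
\]
\end{theorem}
\begin{proof}
\emph{Removing the branches.} Consider the finitely many computation paths followed by these inputs. Each computes a rational function $p/q$, where $q$ does not vanish on the inputs following that path, and $p-qV$ does. The product of the polynomials $p-qV$ over all these paths vanishes on a dense subset of the simplex of sorted lists. It is therefore the zero polynomial, and so is one of its factors. The corresponding path computes $V$ identically, so $L(V)\le T$. By the derivative inequality, the map
\[
\Phi=\Bigl(\frac{\partial V}{\partial r_1},\dots,\frac{\partial V}{\partial r_{n-1}},\,r_n\Bigr):\mathbb C^n\to\mathbb C^n
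\]
has a program with $\ell\le3T$ multiplications and divisions. Fix a nonzero polynomial $h$ such that this program does not divide by zero at any $r$ with $h(r)\ne0$.

\emph{Bounding the fibers of $\Phi$.} Introduce an unknown $y_t$ for the result of each of the $\ell$ operations. It satisfies $y_t=\alpha_t\beta_t$ or $y_t\beta_t=\alpha_t$, where $\alpha_t$ and $\beta_t$ are affine in $r,y_1,\dots,y_{t-1}$. The outputs are affine in $(r,y)$. Thus $\Phi(r)=w$ becomes a system of $\ell$ quadratic and $n$ linear equations in $\ell+n$ unknowns. Where $h(r)\ne0$, the quadratic equations force $y$ to take the values computed by the program. An isolated point of $\Phi^{-1}(w)$ with $h\ne0$ therefore gives an isolated solution of the system. By B\'ezout's inequality, every fiber has at most $2^\ell$ such points.

\emph{Finding a large fiber.} Substitute $r_k=1+\varepsilon u_k$ for $1\le k\le n$. By \eqref{eq:derivative} and homogeneity, $\Phi_k=\varepsilon^{n-k}G_k(\varepsilon,u)$ for $k<n$, where
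\[
G_k(\varepsilon,u)=V([1+\varepsilon u_1,\dots,1+\varepsilon u_{k-1}])\;V([u_{k+1}-u_k,\dots,u_n-u_k]).
\]
Also $\Phi_n=1+\varepsilon G_n$, where $G_n=u_n$. At $\varepsilon=0$ the first factor of $G_k$ is $1/(k-1)!$. Hence, for $k<n$, the polynomial $G_k(0,u)$ involves only $u_k,\dots,u_n$. By the remark after \eqref{eq:shift}, it has degree $n-k$ in $u_k$, with a nonzero constant leading coefficient.

We now choose $c\in\mathbb C^n$ and solve $G(0,u)=c$ from the last coordinate to the first, starting with $c_n=u_n=0$. Suppose that we have the finitely many solutions $(u_{k+1},\dots,u_n)$ of the later equations. Each makes $G_k(0,u)$ a polynomial in $u_k$ alone. Choose $c_k$ to be a critical value of none of these polynomials. Each partial solution then extends by $n-k$ simple roots $u_k$. In the end we have $(n-1)!$ solutions, and at each of them the Jacobian in $u$ is triangular with nonzero diagonal.

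By the implicit function theorem, for a small $\varepsilon\ne0$ the system $G(\varepsilon,u)=c$ still has $(n-1)!$ distinct solutions with invertible Jacobian. For this $\varepsilon$, the maps $G(\varepsilon,\cdot)$ and $\Phi$ differ by invertible affine changes of coordinates. So on some ball $B\subset\mathbb C^n$, the map $\Phi$ has $(n-1)!$ holomorphic local inverses $\psi_\nu$ with disjoint open images. None of the functions $h\circ\psi_\nu$ vanishes identically, so there is a $w\in B$ at which all are nonzero. The points $\psi_\nu(w)$ are isolated in $\Phi^{-1}(w)$ and satisfy $h\ne0$. Consequently $(n-1)!\le2^\ell\le2^{3T}$.
\end{proof}

Every sorted rational list in $[0,1]$ occurs as an $R_e$ in Section \ref{sec:usage}: take $m$ to be a common denominator, place $e$ at the $i$th position from the end in $m(r_i-r_{i-1})$ rankings, and place it first in the rest. So even in that application, no algorithm computes $V(R_e)$ from $R_e$ in $O(n)$ steps with a constant independent of $m$.

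Theorem \ref{thm:lower} concerns exact arithmetic, and does not rule out faster approximations. We leave open the gap between $n\log n$ and $(n\log n)^{3/2}$.

\section{Implementation}

The linear-time method needs only the set $K$ and a table of at most $dn$ entries filled by \eqref{eq:main}. Once the differences of the inputs are formed, it adds, multiplies and divides only nonnegative numbers. We have not run numerical experiments, and make no claim about the floating-point behavior of the block method.

As a check by hand, take $R=[\frac12,\frac12,1]$, so that $K=\{2\}$. Then \eqref{eq:main} gives
\[
W_{0,1}=\tfrac12,\qquad W_{0,2}=\tfrac18,\qquad W_{2,3}=\tfrac12,\qquad
W_{0,3}=\tfrac13\bigl(\tfrac18+\tfrac12\cdot\tfrac12\cdot\tfrac12\bigr)=\tfrac1{12}.
\]
Thus $3!\,V(R)=\frac12$, which is the probability that the median of three uniform variables is at most $\frac12$. Recursion \eqref{eq:wrong} gives $\frac38$ for the same probability.

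\end{document}
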